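# Apprenticeship learning with few local minima

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imitation learning, Inverse reinforcement learning, Bootstrapping, Smoothed analysis

## Abstract

We study the nonconvex loss that bootstrapped maximum margin planning minimizes when the examples cover only part of the state space. The known bound on its number of local minima is exponential in the number of unvisited states. We show that this bound can be attained, but that the dependence on that number disappears under a small random perturbation of the features. The expected number of nonglobal local minima above a given loss is then controlled by the probability that the expert leaves the demonstrated states, however large the state space is. The proof uses a change of variables under which every such minimum solves a convex problem. The resulting inequality has an optimal constant, and the rate that it gives for independent Gaussian noise has an optimal exponent. We also show that the global minimum can be approached by solving a number of ordinary maximum margin problems that does not depend on the number of states.

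## 1. Introduction

Teaching a robot by demonstration is attractive when good behavior is easier to show than to describe. Apprenticeship learning treats the teacher as a planner in a Markov decision process (MDP) whose reward is an unknown combination of $k$ features [1]. Maximum margin planning (MMP) [12] learns this combination by convex minimization, provided that the expert's feature expectations are available.

A few trajectories give a poor estimate of these expectations. Boularias and Chaib-draa [3] therefore replaced the estimate by the best policy that agrees with the examples. This makes the loss a difference of convex functions, as in latent structural support vector machines [16]. Without regularization, they bounded its number of different local minima by $|\mathcal A|^n$, where $\mathcal A$ is the action set and $n$ is the number of unvisited states [3, Theorem 4]. They also showed that all local minima are zero when each state–action pair has its own feature [3, Theorem 6]. Neither result says much about a large domain with few features and few examples, which is the intended use of the method. Later analyses of imitation learning, such as [11,13], concern sample complexity. To our knowledge, the bound on local minima has not been improved.

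In this paper, we ask how many of these minima survive a small perturbation of the features. This is a question of smoothed analysis [14]. The usual approach in that field is to count candidate solutions, such as Pareto optima [8], and it gives bounds that grow with the size of the instance. The same would happen here: with $n$ absorbing unvisited states and generic features, the number of policies that are optimal for some weights is already of order $n^{k-1}$ [9].

We count the minima directly. Let $\mathcal S^E$ be the set of demonstrated states, $\eta$ the discounted probability of leaving it, $H$ the effective horizon, and $\sigma\le1$ the standard deviation of the noise on each feature value. For fixed $k\ge2$, $|\mathcal A|$ and $H$, we prove that the expected number of nonglobal local minima with loss above $\epsilon$ is

$$O(x+x^{k-1}),\qquad x=\frac{\eta H\sqrt{|\mathcal S^E|}}{\sigma\epsilon},\tag{1}$$

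and that the order $x^{k-1}$ is attained. The number of unvisited states does not appear. When $x$ is small, there is probably no such minimum.

The idea that a random linear term removes critical points is familiar from the study of random landscapes [5]. Here the landscape is arbitrary, and the perturbation acts inside a maximization. The integral that appears in our bound is known in universal coding [10] and, in a closely related form, in convex geometry [6,15]. We use known estimates for it. Our contribution is its connection with local minima and the matching constructions.

Sections 2 and 3 describe the setting. Section 4 contains the upper bounds, and Section 5 shows that they are tight. Section 6 deals with global minimization, and the last two sections discuss limitations and open questions.

## 2. Background

An MDP without reward is a tuple $(\mathcal S,\mathcal A,T,\alpha,\gamma)$ consisting of finite sets of states and actions, transition probabilities, an initial distribution, and a discount factor $\gamma\in(0,1)$. We assume $|\mathcal A|\ge2$ and write $H=1/(1-\gamma)$.

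The occupancy measure of a policy is $\mu(s,a)=\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a)$, and its total mass is $H$. These measures form a polytope $\mathcal G$ whose vertices come from deterministic policies. The feature vectors $f(s,a)\in\mathbb R^k$ are the columns of a matrix $F$. Under weights $w$, the value of $\mu$ is $w^TF\mu$.

We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max(t,0)$, and $\|X\|_{(r)}=(\mathbb E|X|^r)^{1/r}$. The Gaussian width of a compact convex set $K\subset\mathbb R^k$ is $\operatorname{wid}(K)=\mathbb E\max_{\nu\in K}\xi^T\nu$, where $\xi\sim N(0,I)$.

We will use three classical facts about the intrinsic volumes $\mathsf v_0(K),\dots,\mathsf v_k(K)$.

- We have $\mathsf v_0=1$ and $\mathsf v_1=\sqrt{2\pi}\operatorname{wid}(K)$ [15]. Moreover, $\mathsf v_k$ is the volume of $K$, and $2\mathsf v_{k-1}$ is its surface area when $K$ has an interior.
- $\int_{\mathbb R^k}\exp(-\pi\operatorname{dist}(y,K)^2)\,dy=\sum_{j=0}^k\mathsf v_j$ [6].
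- $\mathsf v_j\le\mathsf v_1^j/j!$ [7].

## 3. Bootstrapped maximum margin planning

### 3.1. The loss function

The examples specify the expert's action $\pi^E(s)$ on a nonempty set $\mathcal S^E$. The row vector $l$ has $l(s,a)=1$ if $s\in\mathcal S^E$ and $a\ne\pi^E(s)$, and $l(s,a)=0$ otherwise. The policies that agree with the examples have occupancy measures and feature expectations

$$\mathcal G^E=\{\mu\in\mathcal G:l\mu=0\},\qquad \Phi=F\mathcal G^E.$$

Let $\mathcal V$ be the set of vertices of $\Phi$. For $q\in\{1,2\}$ and $\lambda\ge0$, the loss of [3, Eq. (17)] is

$$c(w)=L(w)^q+\frac\lambda2\|w\|^2,\qquad L(w)=\max_{\mu\in\mathcal G}(w^TF+l)\mu-\max_{\nu\in\mathcal V}w^T\nu.\tag{2}$$

We call $w$ an *$\epsilon$-trap* if it is a local minimizer of $c$ that is not a global minimizer and $c(w)>\epsilon^q$. The number of $\epsilon$-traps is denoted by $N_\epsilon$.

Let $t_0$ be the first time at which the expert is outside $\mathcal S^E$. The *missing mass* is $\eta=\mathbb E\gamma^{t_0}$, with $\gamma^\infty=0$. It depends only on the dynamics and the examples.

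### 3.2. Perturbed features

The examples are fixed, and the expert need not be optimal. We consider two perturbations.

A *tilt* replaces $F$ by $F+gl$, where $g\in\mathbb R^k$ is random. It adds the same vector to every action that the expert was seen to reject, and it leaves $\Phi$ unchanged. We denote the resulting functions by $L_g$ and $c_g$. A learner can apply a tilt deliberately. If $L(w^*)=0$ and $g^Tw^*<1$, then $L_g$ vanishes at $w^*/(1-g^Tw^*)$, which has the same optimal policies as $w^*$.

*Independent noise* adds an independent Gaussian variable to every entry of $F$. We will reduce this case to a tilt.

In both cases $N_\epsilon$ is a measurable function of the perturbation, since traps are defined by semialgebraic conditions.

### 3.3. Local minima

For $\nu\in\Phi$, define the ordinary MMP loss

$$c_{g,\nu}(w)=L_{g,\nu}(w)^q+\frac\lambda2\|w\|^2,\qquad L_{g,\nu}(w)=\max_{\mu\in\mathcal G}\big\{w^T(F\mu+(l\mu)g-\nu)+l\mu\big\}.\tag{3}$$

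Both functions are nonnegative and convex, and $c_g=\min_{\nu\in\mathcal V}c_{g,\nu}$.

**Lemma 1.** *Let $w$ be a local minimizer of $c_g$ with $c_g(w)>\epsilon^q$, and let $\nu\in\mathcal V$ maximize $w^T\nu$. Then $w$ minimizes $c_{g,\nu}$. Moreover, some $\mu$ attaining the maximum in Eq. (3) satisfies $l\mu>\epsilon$ and*

$$\theta\,(F\mu+(l\mu)g-\nu)+\lambda w=0,\tag{4}$$

*where $\theta=1$ if $q=1$ and $\theta=2L_g(w)$ if $q=2$.*

**Proof.** We have $c_{g,\nu}\ge c_g$, with equality at $w$. Thus $w$ is a local, hence global, minimizer of the convex function $c_{g,\nu}$. Eq. (4) is its optimality condition.

If $\theta=0$, then $L_g(w)=0$ and $\lambda w=0$, which contradicts $c_g(w)>0$. Multiplying Eq. (4) by $w^T/\theta$ gives

$$l\mu=L_g(w)+\lambda\|w\|^2/\theta.\tag{5}$$

For both values of $q$, it follows that $(l\mu)^q\ge L_g(w)^q+\lambda\|w\|^2>\epsilon^q$. □

## 4. Analysis of the number of local minima

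### 4.1. A bound for an arbitrary tilt

The following theorem is our main result.

**Theorem 1.** *Let the tilt $g$ have a density $p$. For every MDP, every set of examples, and all $q\in\{1,2\}$, $\lambda\ge0$ and $\epsilon>0$,*

$$\mathbb EN_\epsilon\le W_\epsilon-1,\qquad W_\epsilon=\int_{\mathbb R^k}\max_{\nu\in\mathcal V}p(\nu/\epsilon-y)\,dy.\tag{6}$$

**Proof.** Let $\mathcal G_\epsilon=\{\mu\in\mathcal G:l\mu\ge\epsilon\}$. If this set is empty, then $N_\epsilon=0$ by Lemma 1, and the claim holds because $W_\epsilon\ge1$. Assume that it is nonempty, and suppose first that $\lambda>0$.

Put $\phi(t)=t$ if $q=1$ and $\phi(t)=(t_+)^2$ if $q=2$. Define

$$J_{g,\nu}(w)=\max_{\mu\in\mathcal G_\epsilon}\phi\big(w^T(F\mu+(l\mu)g-\nu)+l\mu\big)+\frac\lambda2\|w\|^2.\tag{7}$$

This function is strongly convex and at most $c_{g,\nu}$. Its minimizer $w_{g,\nu}$ is continuous in $g$. Fix an order on $\mathcal V$, and let $\nu(w)$ be the first vertex that maximizes $w^T\nu$. Consider the Borel sets

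$$B_\nu=\{g:\nu(w_{g,\nu})=\nu\}.$$

*Step 1: each $g$ belongs to at least $N_\epsilon+1$ of the sets $B_\nu$.* Let $w$ be a trap, let $\nu=\nu(w)$, and take $\mu$ from Lemma 1. Keeping only this $\mu$ in Eq. (7) gives a convex lower bound on $J_{g,\nu}$. By Eq. (4), this lower bound is minimized at $w$, where it equals $c_g(w)\ge J_{g,\nu}(w)$. Therefore

$$w=w_{g,\nu},\qquad g\in B_\nu,\qquad \min J_{g,\nu}=c_g(w)>\min c_g.$$

In particular, distinct traps give distinct vertices.

To find one more vertex, minimize $J_{g,\nu}(w)$ jointly over $\nu\in\mathcal V$ and $w$. This quantity is nonincreasing in $w^T\nu$, so there is a minimizing pair with $\nu=\nu(w)$. For this pair, $g\in B_\nu$ and $\min J_{g,\nu}\le\min c_g$. Hence this vertex does not come from a trap.

*Step 2: the sets $\nu/\epsilon-B_\nu$ are pairwise disjoint.* Fix $y\in\mathbb R^k$ and define the strongly convex function

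$$K_y(w)=\max_{\nu\in\mathcal V}J_{\nu/\epsilon-y,\,\nu}(w).$$

When $g=\nu/\epsilon-y$, the argument of $\phi$ in Eq. (7) becomes

$$w^T(F\mu-(l\mu)y)+l\mu+\Big(\frac{l\mu}{\epsilon}-1\Big)w^T\nu.$$

The coefficient of $w^T\nu$ is now nonnegative on $\mathcal G_\epsilon$. Consequently, the maximum defining $K_y(w)$ is attained at $\nu(w)$.

Suppose that $g=\nu/\epsilon-y\in B_\nu$. Then $K_y\ge J_{g,\nu}$, with equality at $w_{g,\nu}$. So $w_{g,\nu}$ is the unique minimizer of $K_y$, and $\nu=\nu(w_{g,\nu})$ is determined by $y$. This proves disjointness.

*Step 3: integration.* The two steps give

$$\mathbb EN_\epsilon+1\le\sum_{\nu\in\mathcal V}\int_{B_\nu}p(g)\,dg=\sum_{\nu\in\mathcal V}\int_{\nu/\epsilon-B_\nu}p(\nu/\epsilon-y)\,dy\le W_\epsilon.$$

*Step 4: the case $\lambda=0$.* The traps are now the same for both values of $q$, so take $q=1$. Let $w$ be a trap and $\nu$ any vertex maximizing $w^T\nu$. The function $L_{g,\nu}$ is a maximum of affine functions indexed by the vertices $\mu_i$ of $\mathcal G$. By Lemma 1, zero lies in the convex hull of the gradients that are active at $w$.

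If zero is not interior to this hull, then it is a convex combination of at most $k$ active gradients, with weights $t_i$. In that case $\sum_it_il\mu_i=L_g(w)>0$, and

$$L_g(w)\,(-g,1)=\sum_it_i\,(F\mu_i-\nu,\ l\mu_i).$$

Thus $(-g,1)$ lies in one of finitely many fixed proper subspaces of $\mathbb R^{k+1}$. This event has probability zero.

Outside this event, every active $L_{g,\nu}$ grows at least linearly around the trap, and so does $L_g$. The point therefore remains a local minimizer for all sufficiently small $\lambda>0$. It also remains nonglobal, with loss above $\epsilon$. Fatou's lemma, applied as $\lambda\downarrow0$, completes the proof. □

Replacing the maximum in Eq. (6) by a sum gives $W_\epsilon\le|\mathcal V|\le|\mathcal A|^{|\mathcal S\setminus\mathcal S^E|}$, which is the bound of [3]. The gain comes from the overlap of the densities: policies with nearly equal feature expectations are counted almost as one.

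### 4.2. A bound for a Gaussian tilt

**Theorem 2.** *Let $g\sim N(0,\tau^2I)$, $k\ge2$ and $\omega=\operatorname{wid}(\Phi)/(\tau\epsilon)$. Then*

$$\mathbb EN_\epsilon\le\min\Big\{e^\omega-1,\ \ 2\sum_{j=1}^{k-1}\frac{\omega^j}{j!}\Big\}.\tag{8}$$

**Proof.** Let $K=\Phi/(\sqrt{2\pi}\,\tau\epsilon)$, so that $\mathsf v_1(K)=\omega$. After rescaling, $W_\epsilon$ is the integral of $\exp(-\pi d(y)^2)$, where $d(y)$ is the distance from $y$ to the nearest vertex of $K$. Since $d(y)\ge\operatorname{dist}(y,K)$, we get $W_\epsilon\le\sum_j\mathsf v_j\le e^\omega$.

For the second bound, the exterior of $K$ contributes at most $\sum_{j<k}\mathsf v_j$. In the interior, $d(y)\ge\operatorname{dist}(y,\partial K)$. The level sets of the latter distance bound convex subsets of $K$, so their areas are at most $2\mathsf v_{k-1}$. By the coarea formula, the interior contributes at most

$$2\mathsf v_{k-1}\int_0^\infty e^{-\pi r^2}dr=\mathsf v_{k-1}.$$

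It remains to subtract $\mathsf v_0=1$ and use $\mathsf v_j\le\omega^j/j!$. □

We now show that the width does not grow with the state space. Let $\mu_0$ be the occupancy accumulated before time $t_0$, which is common to all policies that agree with the examples. If $\eta=0$, then $\Phi$ is a single point. Otherwise, every $\mu\in\mathcal G^E$ has the form $\mu_0+\eta\mu'$, where $\mu'$ is an occupancy measure for the initial distribution $\alpha'(s)=\mathbb E[\gamma^{t_0}\mathbf 1\{s_{t_0}=s\}]/\eta$.

**Lemma 2.** *Let $j\ge1$, and let $X(s,a)\ge0$ be random variables with $\|X(s,a)\|_{(r)}\le\sqrt{j+r}$ for all $r\ge1$. Then*

$$\Big\|\max_{\mu\in\mathcal G^E}\sum_{s,a}(\mu-\mu_0)(s,a)X(s,a)\Big\|_{(j)}\le3\eta H\sqrt{2j+H\ln|\mathcal A|}.$$

**Proof.** Let $d_t$ be the state–action distribution at time $t$ of the uniform policy started from $\alpha'$. The corresponding distribution of any policy is at most $|\mathcal A|^{t+1}d_t$. Put $r=j+(t+1)\ln|\mathcal A|$. By Jensen's inequality, the average of $X$ at time $t$ under any policy is at most

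$$Y_t=\Big(|\mathcal A|^{t+1}\sum_{s,a}d_t(s,a)X(s,a)^r\Big)^{1/r}.$$

Since $|\mathcal A|^{(t+1)/r}\le e<3$, we have

$$\|Y_t\|_{(j)}\le\|Y_t\|_{(r)}\le3\sqrt{2j+(t+1)\ln|\mathcal A|}.$$

The maximum in the statement is at most $\eta\sum_t\gamma^tY_t$. The result follows from Minkowski's inequality and the concavity of the square root, because $t+1$ has mean $H$ under the weights $(1-\gamma)\gamma^t$. □

The norm of a standard Gaussian vector in $\mathbb R^j$ satisfies the hypothesis of this lemma. Indeed, its moment of order $2i$ is $j(j+2)\cdots(j+2i-2)$, and one can take $i=\lceil r/2\rceil$.

**Corollary.** *If $\|f(s,a)\|\le1$ for all pairs, then Eq. (8) holds with*

$$\omega=\frac{\eta H}{\tau\epsilon}\min\Big\{\sqrt k,\ 3\sqrt{2+H\ln|\mathcal A|}\Big\}.$$

**Proof.** The width is invariant under translation, and $\Phi-F\mu_0$ lies in a ball of radius $\eta H$. This gives the first estimate. The second is Lemma 2 with $j=1$ and $X(s,a)=|\xi^Tf(s,a)|$. □

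In particular, $\mathbb EN_\epsilon$ has a bound that depends on neither the number of states nor the number of features.

### 4.3. A bound for independent noise

**Theorem 3.** *Let $k\ge2$ and $F=\bar F+\sigma G$, where the columns of $\bar F$ have norm at most 1 and the entries of $G$ are independent standard Gaussian variables. Then*

$$\mathbb EN_\epsilon\le2\sum_{j=1}^{k-1}\frac{\bar\omega^j}{j!},\qquad \bar\omega=x\sqrt{k(|\mathcal A|-1)}\,\Big(1+3\sigma\sqrt{2k+H\ln|\mathcal A|}\Big),$$

*where $x$ is defined in Eq. (1).*

**Proof.** Put $g=\sigma Gl^T/\|l\|^2$. This vector has distribution $N(0,\tau^2I)$, with

$$\tau=\frac{\sigma}{\|l\|}=\frac{\sigma}{\sqrt{|\mathcal S^E|(|\mathcal A|-1)}}.$$

The rows of $gl$ are the orthogonal projections of the rows of $\sigma G$ onto $l$. Hence $g$ is independent of $F-gl$. The latter matrix determines $\Phi$, so we can condition on it and apply Theorem 2.

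We have $\operatorname{wid}(\Phi)\le\sqrt k\,\Delta$, where $\Delta=\max_{\mu\in\mathcal G^E}\|F(\mu-\mu_0)\|$. Lemma 2, applied with $j=k$ to the norms of the columns of $G$, gives

$$\|\Delta\|_{(k)}\le\eta H\Big(1+3\sigma\sqrt{2k+H\ln|\mathcal A|}\Big).$$

Therefore $\mathbb E\omega^j\le\bar\omega^j$ for every $j\le k$. □

This proves Eq. (1). By Markov's inequality, with probability $1-O(x)$, every local minimum is global or has loss at most $\epsilon^q$.

### 4.4. Counting all the local minima

Suppose that $\lambda=0$ and that $\mathcal S^E$ consists of the states of some expert trajectories. Let $\rho>0$ be the smallest value of $\gamma^t\alpha(s_0)\prod_{i<t}T(s_i,a_i,s_{i+1})$ over their prefixes. Then $N_\epsilon$ counts every nonglobal local minimum as soon as $\epsilon<\rho$.

Indeed, such a minimum has $L_g(w)>0$, and Eq. (5) gives $L_g(w)=l\mu$. The measure $\mu$ is an average of occupancy measures of deterministic policies that attain the maximum in Eq. (3). None of them agrees with all the examples, since this would give $L_g(w)=0$. Each therefore follows some demonstrated trajectory up to a first disagreement, whose discounted probability is at least $\rho$. Hence $L_g(w)\ge\rho$.

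## 5. Tightness of the bounds

In this section, there are two actions, $q=1$ and $\lambda=0$.

### 5.1. The constant in the main inequality

**Theorem 4.** *Let $k\ge1$, $0<\eta\le\gamma/2$, $\beta=\eta/k$ and $g\sim N(0,\tau^2I)$. There is a family of instances, indexed by $M>0$, with $k$ unvisited states and missing mass $\eta$, such that for every $\epsilon<H$,*

$$W_\epsilon=\big(2\Pr(g_1<H\beta/\epsilon)\big)^k,\qquad \liminf_{M\to\infty}\mathbb EN_\epsilon\ge\big(2\Pr(g_1<\beta)\big)^k-1.$$

**Proof.** Let $\mathbf e_i$ be the coordinate vectors. The instance has three kinds of states.

- The unvisited states $i=1,\dots,k$ are absorbing. The two actions of state $i$ have features $\pm\mathbf e_i$.
- A demonstrated state $s_0$ has initial probability $1/2$ and zero features. The rejected action stays at $s_0$. The expert's action either stays or moves to a uniformly chosen unvisited state. The probability of moving is chosen so that the missing mass is $\eta$.
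- There are $2k$ further demonstrated states, each absorbing and with initial probability $1/(4k)$. The expert's actions have zero features, and the rejected actions have the $2k$ features $\pm M\mathbf e_i$.

Here $\Phi=H\beta[-1,1]^k$. The integral in Eq. (6) factors over the coordinates, which gives the stated value of $W_\epsilon$.

Put $D=1+w^Tg$. On a neighborhood of the origin that does not depend on $M$,

$$\frac{L_g(w)}H=\frac D2+\frac1{4k}\sum_{i,\pm}(D\pm Mw_i)_+-\beta\|w\|_1.$$

In the local coordinates $v=w/D$, this becomes

$$\frac{L_g}H=\frac{1+\sum_i\psi(v_i)}{1-g^Tv},\qquad \psi(t)=-\beta|t|+\frac{(M|t|-1)_+}{4k}.$$

For $z\in\{-1,1\}^k$, the value of this ratio at $v=z/M$ is $r_z=(M-k\beta)/(M-g^Tz)$, which tends to 1. This point is a local minimizer exactly when it locally minimizes $\sum_i(\psi(v_i)+r_zg_iv_i)$. A sufficient condition is

$$0<\beta-r_zz_ig_i<M/(4k)\quad\text{for all }i.$$

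Thus, for large $M$, every $z$ with $z_ig_i<\beta$ for all $i$ gives a local minimum with loss above $\epsilon$. The expected number of such $z$ is $(2\Pr(g_1<\beta))^k$. The values $r_z$ are almost surely distinct, so at most one of these minima is global. Fatou's lemma gives the result. □

As $\epsilon\uparrow H$, the two sides of Eq. (6) meet. If we then let $k\to\infty$, both tend to $e^\omega-1$, with $\omega=\sqrt{2/\pi}\,\eta/\tau$. So the first bound of Theorem 2 is also sharp.

This example shows why the perturbation is needed. Fix a generic $g$ with $|g_i|<\beta$ for all $i$, and regard $F+gl$ as the given features. The loss then has $2^k=|\mathcal A|^{|\mathcal S\setminus\mathcal S^E|}$ local minima with distinct values close to $H$, however small $\eta$ is.

### 5.2. The exponent under independent noise

**Theorem 5.** *For every $k\ge2$, there is a constant $\kappa_k>0$ with the following property. Let $|\mathcal S^E|\ge1$, $\sigma\in(0,1]$ and $\eta,\gamma\in(0,1)$ be given. Put $\epsilon=(1-\eta)H/2$ and suppose that $x\ge1$. Then some instance of Theorem 3 with these parameters satisfies*

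$$\mathbb EN_\epsilon\ge\kappa_kx^{k-1}.$$

**Proof.** We write $\gtrsim$ and $\lesssim$ for inequalities up to positive factors that depend only on $k$.

*Construction.* The demonstrated states are absorbing, have zero mean features, and share the initial probability $1-\eta$ equally. There are $n$ unvisited states, each with initial probability $\eta/n$. At state $i$, the first action has zero mean features and stays at $i$. The second has mean features $\bar d_i$. It moves to a uniformly chosen demonstrated state with probability $\delta$, and stays otherwise.

We draw the $\bar d_i$ independently and uniformly from the unit ball. It suffices to prove the bound on average over this choice.

Let $u_i$ and $u_i'$ be the perturbed features of the two actions at $i$, and let $d_i=u_i'-u_i$. Let $a$ and $b$ be the averages over $\mathcal S^E$ of the perturbed features of the expert's action and of the rejected action, respectively. Put $\vartheta=\gamma\delta/(1-\gamma+\gamma\delta)$. If the demonstrated states have average value $U$, then the value of state $i$ is

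$$\max\{Hw^Tu_i,\ (1-\vartheta)Hw^Tu_i'+\vartheta U\}.$$

In the second maximum of Eq. (2), $U=Hw^Ta$. In the first, $U=H(1+w^Tb)$ on a neighborhood of the origin that does not depend on $\vartheta$. On this neighborhood,

$$\frac{L(w)}H=(1-\eta)\big(1+w^T(b-a)\big)+\frac\eta n\sum_i\big[(\vartheta+w^Td_i')_+-(w^Td_i'')_+\big],\tag{9}$$

where $d_i'=d_i+\vartheta(b-u_i')$ and $d_i''=d_i+\vartheta(a-u_i')$. The vector $\zeta=(1-\eta)(b-a)/\eta$ is independent of the $d_i$. Its distribution is $N(0,s^2I)$, with $s=2\sqrt2/x$. Denote its density by $p_s$.

*Traps.* For a set $I$ of $k$ indices, let $v_I$ solve $v^Td_i=-1$ for $i\in I$. Almost surely, $v_I$ is well defined and $v_I^Td_i\notin\{-1,0\}$ for $i\notin I$. Call $I$ *good* if

$$\zeta+\frac1n\sum_{i\notin I}d_i\mathbf 1\{-1<v_I^Td_i<0\}+\frac1n\sum_{i\in I}t_id_i=0\quad\text{for some }t\in(0,1)^I.\tag{10}$$

Let $I$ be good, and let $w$ solve $\vartheta+w^Td_i'=0$ for $i\in I$. Then $w/\vartheta\to v_I$ as $\vartheta\to0$. For small $\vartheta$, exactly $k$ terms of Eq. (9) are nonsmooth at $w$, and they are convex. The optimality condition at $w$ is a nonsingular linear system in $t$ that converges to Eq. (10). Its solution therefore lies in $(0,1)^I$, and $w$ is a local minimizer.

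Distinct good sets give distinct minimizers. Their losses tend to $(1-\eta)H>\epsilon$. They are not global, because at a small fixed positive multiple of $a-b$ the loss tends to a strictly smaller value. By Fatou's lemma, $\liminf_{\vartheta\to0}\mathbb EN_\epsilon$ is at least the expected number of good sets.

*Counting good sets.* Take $I=\{1,\dots,k\}$, and define $m(v)=\mathbb E[d\,\mathbf 1\{-1<v^Td<0\}]$, where $d$ is distributed as $d_1$. Given the $d_i$, Eq. (10) places $\zeta$ in a parallelepiped of volume $n^{-k}|\det(d_1,\dots,d_k)|$. By the law of large numbers, this set shrinks to $-m(v_I)$ as $n\to\infty$. There are $\binom nk$ index sets, so the lower limit of the expected number of good sets is at least

$$\frac1{k!}\,\mathbb E\big[|\det(d_1,\dots,d_k)|\;p_s(m(v_I))\big].\tag{11}$$

The vector $d$ is the sum of a uniform vector in the unit ball and an $N(0,2\sigma^2I)$ vector. Its law is rotation invariant, its one-dimensional marginals have densities $\lesssim1$, and its density is $\gtrsim1$ on the ball of radius $1/2$. Hence $m(v)$ is parallel to $v$ and $\|m(v)\|\lesssim\|v\|^{-2}$. Put $r=\sqrt s/8\le1/4$. Whenever $\|v_I\|\ge1/r$, we have $p_s(m(v_I))\gtrsim s^{-k}$.

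With probability $\gtrsim1$, the vectors $d_1,\dots,d_{k-1}$ have norms at most $1/4$ and span a parallelepiped of $(k-1)$-dimensional volume at least $8^{1-k}$. Let $u$ be a unit vector orthogonal to them, and restrict $d_k$ to the points

$$d_k=-\sum_{i<k}t_id_i+yu,\qquad 0\le t_i\le1/k,\quad 0<y\le r.$$

These points lie in the ball of radius $1/2$. The equations defining $v_I$ give $|v_I^Tu|=(1+\sum_it_i)/y\ge1/r$. The determinant has absolute value $\gtrsim y$, and the parametrization has Jacobian $\gtrsim1$. Thus expression (11) is

$$\gtrsim s^{-k}\int_0^ry\,dy\gtrsim s^{1-k}\gtrsim x^{k-1}.$$

Choosing $n$ large and then $\delta$ small completes the proof. □

The ratio $\eta H/\epsilon$ takes every positive value in this family. The exponents of $|\mathcal S^E|$, $\sigma$ and $\eta/\epsilon$ in the leading term of Eq. (1) are therefore all optimal. In particular, the threshold $\epsilon$ cannot be dropped from Theorem 3.

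## 6. Approaching the global minimum

The perturbation also makes it possible to approach the global minimum without visiting the local ones. Choose a finite set $P\subset\Phi$ whose convex hull is within distance $\delta$ of every point of $\Phi$. Minimize the ordinary MMP loss $c_{g,\nu}$ for each $\nu\in P$, and let $\hat w$ be the solution with the smallest value.

**Theorem 6.** *Let $q=1$, $\lambda=0$, $k\ge2$ and $g\sim N(0,\tau^2I)$. If $b=4k^{1/4}\delta/\tau\le H$, then*

$$\mathbb E\big[c_g(\hat w)-\min c_g\big]\le b\,\big(1+\ln(H/b)\big).$$

**Proof.** By linear programming duality,

$$\min c_{g,\nu}=\max\{l\mu:\mu\in\mathcal G,\ F\mu+(l\mu)g=\nu\}.$$

For $\nu\in\Phi$, the feasible values of $l\mu$ form an interval containing zero. So, for $t>0$, we have $\min c_{g,\nu}\ge t$ exactly when $\nu-tg$ belongs to the convex set $\Phi_t=\{F\mu:\mu\in\mathcal G,\ l\mu=t\}$.

Let $C_t=\{g:P-tg\subset\Phi_t\}$, which is convex. If $c_g(\hat w)\ge t$, then $g\in C_t$. If $C_t$ contains the ball of radius $\delta/t$ around $g$, then $\Phi-tg\subset\Phi_t$, and $\min c_g\ge t$. The event $\min c_g<t\le c_g(\hat w)$ therefore requires $g$ to lie in $C_t$ within distance $\delta/t$ of its boundary.

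Ball [2] proved that the standard Gaussian density integrates to at most $4k^{1/4}$ over the boundary of any convex body. Applying this to the inner parallel bodies of $C_t/\tau$ bounds the probability of the event by $b/t$. Integrating $\min(1,b/t)$ over $0<t\le H$ gives the result. □

For features of norm at most 1, the set $\Phi$ lies in a ball of radius $\eta H$. By [4], one can then choose $|P|=O_k(1+(\eta H/\delta)^{(k-1)/2})$. For fixed $k$ and up to logarithmic factors, an expected error $\epsilon$ requires about $(\eta H/(\tau\epsilon))^{(k-1)/2}$ convex problems. This is the square root of our bound on the number of traps.

## 7. Discussion

The worst-case bound of [3] suggests that every unvisited state multiplies the difficulty of the optimization. Under perturbation, these states matter only through the spread of the feature expectations that they can produce. A large region that the expert rarely enters is nearly harmless. The number of examples has two effects: it reduces the missing mass, and it averages out independent noise, which accounts for the factor $\sqrt{|\mathcal S^E|}$. A deliberate tilt avoids the second effect.

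The results have several limits. They assume that the examples do not depend on the noise, so they describe noisy or deliberately perturbed features on the learner's side. The lower bounds use examples that need not be optimal for any nonzero weights, and they concern expectations. The dependence on $|\mathcal A|$ in Theorem 3 is not shown to be optimal. Finally, a small loss does not by itself imply a good policy. A large tilt can act as a feature that memorizes the examples, so it should be small compared with the original features.

## 8. Conclusion and future work

We have shown that the exponential number of local minima of bootstrapped MMP is unstable. After a random perturbation of the features, the expected number of nonglobal minima above any fixed loss is bounded independently of the number of unvisited states. The bound holds with or without regularization and for both slack penalties. Its constant and its exponent are optimal in the senses of Theorems 4 and 5.

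Two questions remain open. The first is whether the optimality of the expert lowers the exponent $k-1$. The second is whether the running time of the subgradient method admits a similar bound. The paper is theoretical, and the practical effect of a deliberate tilt remains to be measured.
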